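# Unavoidable Attribute Swaps in Incremental Induction of Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how often the attribute of highest information gain must change when a two-class training set is presented in the best possible order, with ties resolved favourably. There are sets with $d$ binary attributes and $O(d^2)$ instances on which every order forces $\Omega(\sqrt d)$ changes. Conversely, $O(\sqrt d\log^3 n)$ changes suffice for $n$ instances with $d$ binary attributes, provided that the best attribute has gain bounded away from zero and each of its four value-class counts is a constant fraction of $n$. Without this proviso, $8d^2$ changes suffice. With many-valued attributes, $(d-1)/2$ changes can be unavoidable.

**Keywords:** Incremental algorithm, decision tree induction, order effects

## 1. Introduction

A decision tree classifies an instance by a sequence of attribute tests, each chosen according to the outcomes of the earlier ones. Top-down algorithms such as ID3 (Quinlan, 1986) place the attribute of highest information gain at the root and treat each branch in the same way. The incremental algorithms ID5R (Utgoff, 1989) and ITI (Utgoff, 1994) receive instances one at a time and maintain the tree that a batch algorithm would build. When the best attribute at the root changes, the new one is pulled up and the whole tree may need revision.

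Kalles and Morris (1996) derived, from the lead of the best attribute, a number of steps during which no such change can occur. They observed that the order of the instances affects the work but not the final tree. They also speculated that closely matched attributes may keep displacing one another until learning ends. Is such swapping always the fault of the order, or can it be a property of the training set itself?

Earlier work on order effects (Fisher et al., 1992; Cornuéjols, 1993) concerns the dependence of the final hypothesis on the order, and Utgoff (1989) selected instances to obtain smaller trees. Bressan et al. (2023) and Bressan and Sozio (2023) handle arbitrary update sequences by accepting approximately best tests. In online learning, leader changes have been counted for a given sequence (de Rooij et al., 2014) and under random perturbations (Devroye et al., 2013). We know of no earlier bound on the number of changes under the best order.

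This paper treats the root of the tree, two classes and the information gain. It shows that $d$ binary attributes can force $\Omega(\sqrt d)$ swaps in every order. This is tight up to logarithmic factors for *regular* sets, whose best attribute is informative but makes a constant fraction of errors of both kinds. It also gives a quadratic bound for all sets with binary attributes, a condition under which no swap is needed, and a linear lower bound for many-valued attributes.

## 2. Overview of the problem

Let $S$ consist of $n\ge2$ positive and negative instances with $d$ attributes; repetitions are allowed. An attribute $g$ distributes a subset $T\subseteq S$ into buckets, one for each value. Put

$$\varphi(a,b)=(a+b)\ln(a+b)-a\ln a-b\ln b .$$

The *score* $\varepsilon_g(T)$ is the sum of $\varphi(a,b)$ over the buckets, where $a$ and $b$ are a bucket's class counts. It equals $|T|$ times the conditional entropy of the class. The attributes of least score, called *winners*, are those of highest gain. The *lead* of $f$ over $g$ is $\varepsilon_g-\varepsilon_f$, and $g$ *beats* $f$ if this is negative.

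Given an ordering of $S$, choose a winner for each prefix. A *swap* is a step at which the choice changes. Let $\sigma(S)$ be the least number of swaps over all orderings and choices.¹

We build orderings backwards, by deleting instances from $S$. Suppose that the bucket of $g$ containing $z$ has $a$ instances of the class of $z$ and $b$ of the other class. Put $\pi_g(z)=a/(a+b)$. Deleting $z$ lowers $\varepsilon_g$ by

$$\int_0^1\ln\Big(1+\frac b{a-t}\Big)\,dt. \tag{1}$$

This is at least $\ln(1/\pi_g(z))$, and at most $1+\ln n$ (Kalles and Morris, 1996, Lemma 2).

If scores counted misclassifications, $\sigma$ would always be zero. Deleting an error of the winner would lower its score by one and no other score by more. With the information gain, such a deletion can help a competitor more than it helps the winner.

For a binary attribute, designate one bucket as the *plus* bucket. The attribute's *table* is $(p,q,u,w)$, where the plus bucket holds $p$ positives and $q$ negatives, and the other holds $u$ positives and $w$ negatives. Its score is

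$$\Phi(p,q,u,w)=\varphi(p,q)+\varphi(u,w).$$

Its *errors* are the $q$ false positives and the $u$ false negatives. The attribute, with this designation, is *proper* if $pw\ge qu$. At least one designation is proper, and deleting errors preserves properness. Tables may have real entries in the calculations.

For fixed class totals $P,Q>0$, write the gain as

$$\Gamma(p,q)=\varphi(P,Q)-\Phi(p,q,P-p,Q-q).$$

Since $\varphi$ is concave and homogeneous, $\Gamma$ is convex and non-negative, and it vanishes at $(0,0)$ and $(P,Q)$. This convexity is a familiar tool (Morishita and Sese, 2000). Differentiation shows that, on proper tables, $\Gamma$ is strictly increasing in $p$ and strictly decreasing in $q$.

For $\gamma>0$, the set $S$ is *$\gamma$-regular* if some winner on $S$ has a table with all entries at least $\gamma n$ and with $pw-qu\ge\gamma n^2$. Nothing is required of the other attributes.

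## 3. Description and theoretical analysis of the orderings

All attributes in this section are binary. Once a class is absent all scores vanish, so we assume that both classes are present.

**LEMMA 1.** *Let $f$ be proper, and suppose that $g$ does not beat $f$.*

*(a) If $p_g\ge p_f$, then $\Phi(p_g,q_g-t,u_g,w_g)-\Phi(p_f,q_f-t,u_f,w_f)$ is non-decreasing for $0\le t\le\min(q_f,q_g)$.*

*(b) Suppose that $g$ beats $f$ after a false positive $z$ of $f$ is deleted. Take the bucket of $g$ that held $z$ as its plus bucket. Then $p_g<p_f$, and $g$ is proper after the deletion.*

**Proof:** (a) We may assume $q_f,q_g>0$, so that $p_f>0$. If $p_gq_f>p_fq_g$, then convexity and monotonicity give

$$\Gamma(p_g,q_g)\ge\Gamma(p_f,\;q_gp_f/p_g)>\Gamma(p_f,q_f),$$

a contradiction. Hence $p_gq_f\le p_fq_g$, and so $p_g(q_f-t)\le p_f(q_g-t)$. The derivative of the difference is

$$\ln\Big(1+\frac{p_f}{q_f-t}\Big)-\ln\Big(1+\frac{p_g}{q_g-t}\Big),$$

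which is therefore non-negative.

(b) Part (a) excludes $p_g\ge p_f$. The derivative above must be negative at some $t\in(0,1)$, and there

$$\frac{p_g}{q_g-t}>\frac{p_f}{q_f-t}\ge\frac P{Q-t}.$$

So $g$ is proper at $t$, and remains proper at $t=1$. ■

**THEOREM 1.** *Every two-class set with $d$ binary attributes has $\sigma(S)\le8d^2$.*

**Proof:** Maintain a proper winner, called the leader, and replace it only when it is beaten. A *run* deletes false positives of the current leader until the leader has none. By Lemma 1(b), each swap strictly decreases the number of positives in the leader's plus bucket. There are $2d$ buckets and no positive is deleted, so a run has fewer than $2d$ swaps.

Alternate these runs with the symmetric runs on false negatives. The last deletion of a non-empty run removes the last instance of one class from some bucket, so there are at most $4d$ such runs. At the end the leader has no errors, and its score is zero on every remaining subset. ■

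The next lemma shows that a random error of the winner is, on average, a safe instance to delete. Its quantity $\psi$ is the height of the competitor's ROC convex hull (Provost and Fawcett, 2001).

**LEMMA 2.** *Let $f$ and $g$ have proper tables $(p,q,u,w)$ and $(p',q',u',w')$, with $q>0$. Put*

$$\psi=\begin{cases}qp'/q'&\text{if }q\le q',\\ p'+(q-q')u'/w'&\text{otherwise.}\end{cases}$$

*The mean of $\pi_f(z)/\pi_g(z)$ over the false positives $z$ of $f$ is at most $(q+\psi)/(q+p)$. If $g$ does not beat $f$, then $\psi\le p$. This inequality is strict if, in addition, $\Gamma(p,q)>0$ and the tables differ.*

**Proof:** We have $\pi_f(z)=q/(p+q)$. The quantity $1/\pi_g(z)-1$ equals $p'/q'$ on $q'$ negatives, and equals $u'/w'$, which is no larger, on the others. Its sum over any $q$ negatives is at most $\psi$. This gives the first claim.

The point $(\psi,q)$ lies on the segment from $(p',q')$ to either $(0,0)$ or $(P,Q)$. If $g$ does not beat $f$, convexity gives

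$$\Gamma(\psi,q)\le\theta\,\Gamma(p',q')\le\theta\,\Gamma(p,q),$$

where $\theta\le1$, with equality only if $(\psi,q)=(p',q')$. Both remaining claims follow from strict monotonicity in $p$. ■

**LEMMA 3.** *Let $f$ be proper and lead $g$ by $M\ge0$ on a set of at most $n$ instances. Delete errors of $f$ one at a time. At each step let the kind of error be prescribed, and choose uniformly among the remaining errors of that kind. Then the probability that $g$ ever beats $f$ is at most $ne^{-M}$.*

**Proof:** Let $N_g$ be the product of $\binom{a+b}{a}$ over the buckets of $g$. For a non-empty bucket,

$$\binom{a+b}a\le e^{\varphi(a,b)}\le\sqrt{2(a+b)}\,\binom{a+b}a$$

(MacWilliams and Sloane, 1977, Chapter 10, Lemma 7). Thus $Y_g=e^{\varepsilon_f}/N_g$ satisfies

$$e^{\varepsilon_f-\varepsilon_g}\le Y_g\le n\,e^{\varepsilon_f-\varepsilon_g}. \tag{2}$$

Deleting $z$ multiplies $N_g$ by $\pi_g(z)$. By (1), it multiplies $e^{\varepsilon_f}$ by at most $\pi_f(z)$.

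Lemma 2 and its counterpart for false negatives now show that $Y_g$, stopped when $g$ first beats $f$, is a non-negative supermartingale. It starts at no more than $ne^{-M}$ and exceeds $1$ if it is stopped. Markov's inequality completes the proof. ■

**THEOREM 2.** *If one of $d$ binary attributes leads every other by at least $\ln(nd)$ on a two-class set $S$, then $\sigma(S)=0$.*

**Proof:** Delete its errors as in Lemma 3. The probability that it is ever beaten is at most $(d-1)/d<1$. Afterwards its score is zero. ■

In the notation of Kalles and Morris, the condition reads $n(E_2-E_1)\ge\log_2(nd)$. Their guaranteed number of steps is $\lfloor(n+1)(E_2-E_1)/(\log_2b+2+\log_2e)\rfloor$, where $b\ge n/2$ is the size of the larger bucket. So if $d\le n$ and this number is at least two on the complete set, the set has an ordering without swaps.

The main upper bound needs no lead. The idea is to move to a position where only $O(\sqrt d)$ competitors are dangerous, and to deal with these individually. The two kinds of deletion are then balanced so that the other competitors stay behind while the leads grow.

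**THEOREM 3.** *Every $\gamma$-regular two-class set with $n$ instances and $d$ binary attributes satisfies*

$$\sigma(S)\le C(\gamma)\sqrt d\,\ln^3n .$$

**Proof:** Since $\sigma(S)<n$, we may assume that $n$ is large and that $\sqrt d\ln^3n\le n$. Put $r=\lceil\sqrt d\rceil$ and $\Lambda=\ln(4nd)$, so that $\Lambda=\Theta(\ln n)$. The letters $c$ and $C$ denote positive constants that depend only on $\gamma$ and may change from line to line. Four further constants are chosen in the order $\delta,C_1,C_2,C_0$. The first is small, with $\delta\le\gamma/4$, and the others are large.

Let $f_0$ be the winner that witnesses regularity. Let $U$ be the convex set of real tables within $\gamma n/2$ of its table in every entry. On $U$, all entries are at least $\gamma n/2$ and $pw-qu\ge\gamma n^2/2$.

Call an attribute *near* if it has a proper table on $S$ within $\delta n$ of that of $f_0$ in every entry, and *far* otherwise. Near attributes keep their plus buckets throughout. Stages 1–4 delete at most $\delta n$ instances, so the tables of near attributes stay in $U$ during those stages.

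*Local estimates.* Put $s_0=u/(u+w)$, $s_1=p/(p+q)$, and

$$\alpha=\ln\frac{s_1}{s_0},\qquad\beta=\ln\frac{1-s_0}{1-s_1},\qquad\rho=\frac\beta\alpha .$$

Here $\alpha$ and $\beta$ are the rates at which $\Phi$ grows when positives and negatives, respectively, are moved to the wrong bucket. On $U$ both lie in $[c,C]$.

The ratio $\rho$ is the mean of $s/(1-s)$ over $[s_0,s_1]$ with weight $1/s$. It therefore has positive partial derivatives in $s_0$ and $s_1$. By compactness, on $U$,

$$\text{deleting a false positive raises }\rho\text{, and deleting a false negative lowers it, by }\Theta(1/n). \tag{3}$$

For a table $a$ and a vector $v=(-x,y,x,-y)$, define

$$D_v(a)=\frac{\Phi(a+v)-\Phi(a)}{\alpha(a)}.$$

The $k$th derivatives of $\Phi$ on $U$ are $O(n^{1-k})$. By Taylor's formula, $D_v(a)$ equals $x+y\rho(a)$ plus a remainder whose gradient in $a$ is $O(|v|^2/n^2)$. Hence, whenever $a,a',a+v,a'+v\in U$,

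$$D_v(a')-D_v(a)=y\big(\rho(a')-\rho(a)\big)+O\big(|v|^2\,|a'-a|/n^2\big). \tag{4}$$

*Stage 1: leave the far attributes behind.* Delete $\ell=\lceil C_0\sqrt d\ln^2n\rceil$ random false positives of $f_0$.

Apply Lemma 2 to $f_0$ and a far attribute $g$. The ratio $(q+\psi)/(q+p)$ is continuous in the two tables divided by $n$. A change in the designation of $g$ does not affect this, since $\psi=qP/Q$ when both designations are proper. The possible initial pairs of tables lie in a compact set on which the ratio is less than $1$. So for some $\kappa=\kappa(\gamma,\delta)>0$, the ratio is at most $e^{-\kappa}$ during the first $\kappa n$ deletions.

As in Lemma 3, the expectation of $Y_g$ after this stage is at most $ne^{-\kappa\ell}$. Fix an outcome $T$ for which the sum of $Y_g$ over far attributes is at most $nde^{-\kappa\ell}$. By (2), $f_0$ leads every far attribute on $T$ by at least $\kappa\ell-\Lambda$.

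*Stage 2: find a position with few rivals.* Put $W=\lceil C_1\Lambda\rceil$. Using the tables on $T$, define for each near attribute

$$F_g(t)=\Phi(p_g,q_g-t,u_g,w_g),\qquad0\le t\le4Wr .$$

Rank the near attributes by increasing $F_g(t)$, breaking ties by index. By Lemma 1(a), an attribute can overtake only attributes with larger $p$. In particular, each pair changes order at most once.

For $i=0,\dots,r$, let $A_i$ consist of the first $r$ attributes at $t=4Wi$, or of all of them if there are fewer. Suppose that consecutive sets were always disjoint. Every member of $A_{i+1}$ would then overtake every member of $A_i$, and so have smaller $p$. All the sets would be disjoint, giving $r(r+1)>d$ attributes. Hence some attribute $f_1$ belongs to both $A_i$ and $A_{i+1}$ for some $i$.

Any attribute that precedes $f_1$ somewhere in $[4Wi,4W(i+1)]$ does so at an endpoint, so there are fewer than $2r$ of them. Let $f$ be the first attribute at the midpoint. It equals or precedes $f_1$ throughout one half of the interval, which we write as $[t^*-W,t^*+W]$.

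Call an attribute a *rival* if it precedes $f$ somewhere in this half. There are fewer than $2r$ rivals. Every near $g$ has $F_g\ge F_f$ at one of the points $t^*\pm W$, and a non-rival has this at both.

Now delete any $t^*$ false positives of $f$, and let $a^*$ be the resulting table of $f$. Let $a^\pm$ be the tables of $f$ corresponding to $t^*\pm W$.

*Stage 3: deal with the rivals.* For a near attribute $g$, let $h_g$ be the number of errors of $f$ in $T$ that $g$ classifies correctly. Put $m=\lceil C_2\Lambda\rceil$. For each rival $g$, mark $\min(h_g,m)$ of these instances.

A *steering step* deletes a false positive of $f$ if its table has $\rho\le\rho(a^*)$, and a false negative otherwise. Let $a_t$ be the table of $f$ after $t$ steering steps. The sequence $a_t$ does not depend on which instances are chosen. By (3), each kind of step occurs in any $C$ consecutive steps, and

$$|\rho(a_t)-\rho(a^*)|\le C/n . \tag{5}$$

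Take $t_1=\lceil Crm\rceil$ steering steps, choosing marked instances when possible. This deletes all marked instances.

Stages 2 and 3 delete $O(r\Lambda)$ instances, each of which changes a lead by at most $1+\ln n$. Also $\varepsilon_f(T)\le\varepsilon_{f_0}(T)+O(r\Lambda)$, because $F_f\le F_{f_0}$ at the midpoint. For large $C_0$, therefore, $f$ now leads every far attribute by at least $\Lambda$.

*Stage 4: steer at random.* Continue steering until $t=t_2=\lfloor\delta n/2\rfloor$, choosing uniformly among the errors of the required kind.

Fix a near attribute $g$ and write $h=h_g$. Let $H$ count how many of those $h$ instances have been deleted. For $t\ge2t_1$, the variable $H$ is a constant plus two independent hypergeometric variables, and its mean $\mu$ is at least $cth/n$.

The Chernoff bound $\Pr(H\le\mu/2)\le e^{-\mu/8}$ holds for sampling without replacement (Hoeffding, 1963, Theorem 4). So $\mu\le2H+8\Lambda$ except with probability $e^{-\Lambda}$. With probability at least $3/4$, for all near $g$ and all $t\in[2t_1,t_2]$,

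$$th/n\le C(H+\Lambda). \tag{6}$$

Assume (6). We claim that throughout this range the lead $M$ of $f$ over $g$ satisfies

$$M\ge cH. \tag{7}$$

Let $v=(-x,y,x,-y)$ be the table of $g$ on $T$ minus that of $f$, so that $|y|\le3\delta n$. The current table of $g$ is $a_t+v$ with $H$ more instances in the wrong bucket. Therefore

$$M/\alpha(a_t)\ge D_v(a_t)+cH,$$

which proves (7) if $D_v(a_t)\ge0$.

Otherwise $D_v$ is negative at $a_t$ and non-negative at one of $a^\pm$. Each value of $\alpha D_v$ has the form $x\bar\alpha+y\bar\beta$ with $\bar\alpha,\bar\beta\in[c,C]$. So $x$ and $y$ have opposite signs and comparable sizes. The negative one is at least $-h$, and hence $|v|\le C|y|$ and $|y|\le Ch$. By (4), (5) and (6),

$$D_v(a_t)\ge D_v(a^*)-C\frac{|y|}n-C\frac{ty^2}{n^2}\ge D_v(a^*)-C\frac{|y|}n(H+\Lambda).$$

For small $\delta$ the term in $H$ can be absorbed, giving

$$M/\alpha(a_t)\ge D_v(a^*)-C\Lambda|y|/n+cH. \tag{8}$$

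Suppose first that $g$ is not a rival. Apply (4) at whichever of $a^\pm$ makes $y(\rho(a^*)-\rho(a^\pm))$ positive. By (3), for small $\delta$ this gives $D_v(a^*)\ge cW|y|/n$. For large $C_1$, (8) then implies (7).

If $g$ is a rival, (4) still gives $D_v(a^*)\ge-CW|y|/n$. The first two terms on the right of (8) thus lose at most $O(\Lambda\min(1,h/n))$, with a constant independent of $C_2$. Stage 3 ensured that $H\ge\min(h,m)$. So (7) holds for large $C_2$ and $n$, and the claim is proved.

Let $\mathcal C$ be the set of near attributes, including $f$, over which $f$ has a lead below $\Lambda$ at time $t_2$. For $g\in\mathcal C$, (7) gives $H=O(\Lambda)$, and then (6) gives $h=O(\Lambda)$. If $g$ makes $b$ errors that $f$ does not, then $M\ge cb-Ch$, so $b=O(\Lambda)$ as well. Thus every member of $\mathcal C$ disagrees with $f$ on at most $K=O(\Lambda)$ instances.

*Stage 5: finish.* Delete the remaining false positives of $f$ in random order, and then its false negatives in random order. The tables of members of $\mathcal C$ stay within $K$ of that of $f$, so they satisfy $pw>qu$ throughout. Maintain a leader of least score in $\mathcal C$, replacing it only when another member beats it.

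Call a step *exceptional* if the deleted instance is not an error of the leader. When $i$ errors of the current kind remain, this has probability at most $K/i$. The expected number of exceptional steps is therefore $O(K\ln n)$.

At any other deletion of a false positive, Lemma 1(b) applies. Since each member of $\mathcal C$ has only one proper designation, a swap strictly decreases the leader's $p$. All these values lie within $K$ of $p_f$, so there are at most $2K$ swaps between exceptional steps. False negatives are symmetric. By Markov's inequality, this stage has $O(K^2\ln n)=O(\ln^3n)$ swaps with probability at least $3/4$. Afterwards $f$ has score zero.

Finally, apply Lemma 3 to each far attribute from the start of Stage 4, and to each near attribute outside $\mathcal C$ from the start of Stage 5. The probability that any of them subsequently beats $f$ is at most $dne^{-\Lambda}=1/4$.

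The three failure probabilities sum to at most $3/4$, so some outcome avoids all of them. In that outcome $f$ is a winner for $2t_1\le t\le t_2$, and the leader of Stage 5 is always a winner. Charging one swap to every earlier deletion gives

$$\sigma(S)\le\ell+t^*+2t_1+O(\ln^3n)=O(\sqrt d\ln^2n+\ln^3n).\qquad■$$

Table 1 summarises the construction. The instances are presented to the learner in the reverse order.

*Table 1.* The deletion order for a regular set.

| Stage | Instances deleted | Swaps |
|---|---|---|
| 1 | Random false positives of the initial winner | $O(\sqrt d\ln^2n)$ |
| 2 | False positives of $f$, up to a position with few rivals | $O(\sqrt d\ln n)$ |
| 3 | Errors of $f$ that rivals avoid, keeping $\rho$ steady | $O(\sqrt d\ln n)$ |
| 4 | Random errors of $f$, keeping $\rho$ steady | $O(\sqrt d\ln n)$ |
| 5 | The remaining errors of $f$, then all other instances | $O(\ln^3n)$ |

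## 4. Verification of tightness

The first construction arranges the attributes in levels so closely matched that every deletion changes the best level. Each level has enough copies to survive any attempt to single it out.

**THEOREM 4.** *There is an absolute constant $C$ with the following property. For all integers $L\ge1$ and $k\ge CL^2$, there is a $\frac1{20}$-regular two-class set with $(20L+1)(L+1)$ binary attributes and $\Theta(k^2)$ instances on which every ordering has a swap at each of its last $L$ steps.*

**Proof:** Put $J=10L$ and

$$N=\left\lceil\frac{k^2/3+k/24}{4\ln2}\right\rceil .$$

Take $3N$ instances of each class. In each class choose a *pool* of $N+2Jk$ instances. In each pool choose disjoint *blocks*, numbered $0,\dots,L$, of $3Jk$ instances each. These fit when $C$ is large.

For each integer level $|j|\le J$ and each $i=0,\dots,L$, define an attribute $(j,i)$ with table

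$$a(j)=\big(2N-jk-j^2,\;\;N-jk+j^2,\;\;N+jk+j^2,\;\;2N+jk-j^2\big).$$

It classifies all instances outside the pools correctly. It misclassifies all pool instances except $2Jk+jk-j^2$ negatives and $2Jk-jk-j^2$ positives, taken from the two blocks numbered $i$. Both counts lie in $[0,3Jk]$. All the tables are close to $(2N,N,N,2N)$, which gives regularity.

Delete any set of at most $L$ instances. Let $r=(r_1,r_2,r_3,r_4)$ count the deleted non-pool positives, pool negatives, pool positives and non-pool negatives. For some $i$, both blocks numbered $i$ are untouched, and then $(j,i)$ has table $a(j)-r$ for every $j$. Every other attribute of level $j$ is proper and has at least as many errors of each kind, so its score is no lower. Thus the level of every winner minimises

$$F(j,r)=\Phi(a(j)-r)$$

over the integers in $[-J,J]$.

Now let $j$ and $r$ be real. By homogeneity, $F(j,r)=N\,G(jk/N,\,r/N)$, where

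$$G(s,\xi)=\Phi\Big((2,1,1,2)+s(-1,-1,1,1)+\frac N{k^2}s^2(-1,1,1,-1)-\xi\Big).$$

Near the origin, the derivatives of $G$ up to order four are bounded by absolute constants. Reversing a table preserves $\Phi$, so $G(s,0)$ is even in $s$. Direct differentiation gives

$$G_{ss}(0,0)=\frac{4N\ln2}{k^2}-\frac13,\qquad G_{s\xi}(0,0)=\Big(\frac16,-\frac13,\frac13,-\frac16\Big).$$

By evenness, $G_{ss}(s,\xi)=G_{ss}(0,0)+O(s^2+|\xi|)$. Using the definition of $N$, we obtain throughout the range considered

$$N\frac{\partial^2F}{\partial j^2}=\frac k{24}+O(L^2),\qquad N\frac{\partial^2F}{\partial j\,\partial r_i}=k\,G_{s\xi_i}(0,0)+O(L).$$

For large $C$, the function $F$ is therefore strictly convex in $j$. Its real minimiser $j(r)$ is $0$ at $r=0$. By implicit differentiation, each $\partial j/\partial r_i$ has constant sign and absolute value between $3$ and $9$. So $j(r)$ stays in $[-9L,9L]$, and every deletion moves it by at least $3$.

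Integer minimisers lie within distance $1$ of $j(r)$. Hence no attribute is a winner both before and after any of the first $L$ deletions. ■

With $k=\lceil CL^2\rceil$ we have $n=\Theta(d^2)$ and $\sigma(S)=\Omega(\sqrt d)=\Omega(n^{1/4})$. So Theorem 3 is tight up to its logarithmic factor.

The lead required in Theorem 2 is also of the right order.

**PROPOSITION 1.** *There are arbitrarily large two-class sets with $d=n+1$ binary attributes in which the winner leads all others by $\ln n-O(1)$, and yet $\sigma(S)\ge1$.*

**Proof:** Let $f$ have table $(2N,N,N,2N)$. For each instance $z$, let $g_z$ have one bucket consisting of $z$ and $m$ instances of the other class. Its score is $\varphi(m,1)+\varphi(3N-m,3N-1)$.

As $m$ goes from $0$ to $N$, this score moves in steps of size $O(1)$ from about $4.16N$ to about $3.37N$. Meanwhile $\varepsilon_f$ is about $3.82N$. So for any constant $C$ and large $N$, some $m=\Theta(N)$ gives the score $\varepsilon_f+\ln N-C+O(1)$.

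Deleting $z$ lowers the score of $g_z$ by at least $\ln m$, and that of $f$ by $O(1)$. The implied constants do not depend on $C$. For large $C$, therefore, $g_z$ beats $f$ on $S\setminus\{z\}$. ■

Many-valued attributes can force more swaps, because no spare copies are needed.

**THEOREM 5.** *For every $L\ge1$ there is a two-class set with $2L+1$ many-valued attributes, and a number of instances polynomial in $L$, on which every ordering has a swap at each of its last $L$ steps.*

**Proof:** Let $B=CL$ for a large integer $C$; the implied constants below do not depend on $C$. Put $A=B^5$, $\theta=A^{-3}$ and $M=A^7$. Take $M$ instances of each type $(y,a,s)$, where $y=\pm1$ is the class, $a\in\{-A,\dots,A\}$ and $s=\pm1$.

Attribute $j\in\{-L,\dots,L\}$ first puts type $(y,a,s)$ in bucket $a+jsB$. Its buckets form an interval of $O(A)$ integers. Bucket $v$ holds $m_v$ instances of each class, where $m_v=m_{-v}\in\{M,2M\}$.

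Take a parameter $\tau$ with $|\tau/\theta-1|\le1/A$. For each $v$, move $\lfloor\tau\sum_{i>v}i\,m_i\rfloor$ of the positives originally in bucket $v$ to bucket $v+1$. This number lies between $0$ and $M$. Bucket $v$ now holds $m_v(1+\tau v)+O(1)$ positives. By (1), during the first $L$ deletions, deleting an instance of type $(y,a,s)$ lowers the score of attribute $j$ by

$$\ln2-\tfrac12\theta\,y\,(a+jsB)+O(\theta). \tag{9}$$

It remains to adjust the initial scores. Put $Z=n\theta^2A(A+1)/24$, which is of order $A^4$. Since $\varphi(1+x,1)=(2+x)\ln2-x^2/4+O(|x|^3)$, attribute $j$ has score

$$n\ln2-(\tau/\theta)^2Z\,\big(1+O(L^2B^2/A^2+\theta A)\big)+O(A).$$

For large $C$, the error terms are negligible beside $Z/A$. As $\tau$ increases through its range, the score therefore passes from above $n\ln2-Z+1$ to below $n\ln2-Z$.

Make the additional moves one at a time. Each changes the score by $O(\theta)$, and (9) remains valid. So, separately for each $j$, we can stop at the score

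$$n\ln2-Z+\theta Bj^2/4+O(\theta).$$

Now delete at most $L$ instances, and let $X$ be the sum of $ys$ over them. By (9), the score of attribute $j$ is, apart from a term independent of $j$,

$$\tfrac14\theta B\,(j+X)^2+O(\theta L).$$

For large $C$ the unique winner is $j=-X$, and every deletion changes $X$. ■

## 5. Discussion

The persistent swapping that Kalles and Morris anticipated can be a property of the data. On the sets of Theorem 4, any ID3-compatible algorithm must change its root at each of the last $L$ steps, whatever the order and however it breaks ties. With binary attributes, though, the unavoidable number of swaps is bounded in terms of $d$ alone.

The distinction between binary and many-valued tests, which does not affect their stability bound, matters here. The gains in Theorem 5 are small, but this is not the cause of the difference. Adding instances in new buckets common to all attributes changes no lead, and can make every attribute both informative and noisy.

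Several questions remain open. For binary sets that are not regular, the worst case is only shown to lie between orders $\sqrt d$ and $d^2$. The matching lower bound uses $d=O(\sqrt n)$ attributes, so Theorem 3 may be improvable for larger $d$. No upper bound is proved for many-valued attributes or for more than two classes. Finally, the orderings require the whole set in advance and control only the root. A deletion that protects the root may disturb a lower node, and it is not known how well one ordering can serve all levels.

## 6. Conclusion

The number of root swaps that survive the best ordering of a two-class training set has been bounded. For regular sets with $d$ binary attributes, its worst case is $\sqrt d$ up to logarithmic factors when $d=O(\sqrt n)$. It is at most $8d^2$ for all sets with binary attributes, and it can be linear in $d$ for many-valued attributes.

## Notes

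1. The lower bounds hold for every tie-breaking rule. For the upper bounds, an online learner can use the randomised marking rule of Borodin et al. (1992). It holds a random attribute among those that have been winners throughout the current phase, and starts a new phase when none is left. On an ordering that admits $s$ swaps, it makes at most $(s+1)(1+\ln d)$ swaps in expectation.
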